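# On the number of nonstationary or coloured sources that a large array can count

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider counting a bounded number of Gaussian sources in white Gaussian noise, with $M$ sensors and $N$ snapshots, when $M/N\to c$. For i.i.d. snapshots, consistency requires the weakest signal eigenvalue to exceed $\sqrt c$ times the noise power. We determine what replaces this condition when powers and steering vectors are unknown, piecewise Hölder functions of time with convergent Gram matrices. The limiting signal covariance $B(t)$, in units of the noise power, splits into irreducible blocks $B_i(t)$. Call a block visible if the map $\xi\mapsto\int B_i\xi B_i\,dt$ has norm larger than $c$. A single polynomial-time likelihood penalization method, which knows no parameter of the model, is strongly consistent whenever all sources lie in visible blocks. For unstructured steering vectors, no estimator is consistent on a strictly larger class of limiting covariances. If $B$ is irreducible, it suffices that the largest eigenvalue of its time average exceed $\sqrt c$, and the other sources may have arbitrarily small fixed powers. The same results hold for stationary coloured or wideband sources generated by filters of fixed length.**

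## I. Introduction

Likelihood penalization (LP) methods such as AIC and MDL [1] are the standard way to estimate the number $K$ of sources received by an array. Vallet, Loubaton & Mestre [2] analysed them when $M/N\to c$. They showed that a suitable penalty gives a consistent estimate if
$$\lambda_K>\sigma^2\sqrt c,\tag{1}$$
where $\lambda_K$ is the smallest nonzero eigenvalue of the signal covariance and $\sigma^2$ is the noise power. This is the phase transition of Baik et al. [3]. The penalties were later refined in [4]–[6]. Condition (1) is regarded as the fundamental limit of the problem, a view proposed by Nadakuditi & Edelman [7] and supported by the contiguity results of Onatski et al. [8].

These analyses assume i.i.d. snapshots. However, one reason given in [2] for having so few snapshots is that the scene does not remain stationary. Sources move and their powers fluctuate. Their signals are also rarely white.

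The aim of this paper is to find how many sources can be counted in that situation. We consider a bounded number of Gaussian sources in white Gaussian noise. Their normalized covariance is a piecewise Hölder function of time, with a limit $B(t)$ in the sense of Section II. We split $B$ into irreducible blocks $B_i$ and prove that (1) is replaced by
$$\Big\|\,\xi\mapsto\int_0^1B_i(t)\,\xi\,B_i(t)\,dt\,\Big\|>c\tag{2}$$
for each block that is active at the time of interest. Condition (2) is sufficient for one LP estimator that knows neither $B$ nor $\sigma^2$. When the steering vectors are unstructured, it is necessary for every estimator.

If $B$ is constant, the blocks are one-dimensional and (2) reduces to (1). This case is degenerate. For example, uncorrelated sources with non-orthogonal steering vectors and linearly independent power profiles form a single block. They can then all be counted as soon as the time-averaged covariance satisfies $\lambda_1>\sigma^2\sqrt c$, however small $\lambda_K$ may be. Linearly independent spectra have the same effect for stationary sources.

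Several earlier works are related. For dependent factors, [9] and [10] obtain detection conditions for particular eigenvalue statistics. Distinct power profiles have long been used in source separation [11]. The operator in (2) was found by Troiani et al. [12], as the weak recovery threshold of message passing in multi-index models. They also observed that learning one direction can make others accessible. The matrix weights used below come from Defilippis et al. [13], who prove the spectral transition for commuting weights and conjecture it in general (see also [14]). Yang et al. [15] prove an analogous sharp threshold for multi-view Wigner matrices with known parameters, and Du et al. [16] handle two views by a search over the unknown parameters.

The works [12]–[16] concern detecting a signal or correlating with it. Counting requires capturing every direction of a block. Here the covariances are also unknown, do not commute, and may span a space of infinite dimension.

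Section II presents the model and the estimator. Section III contains the random matrix results. Section IV states and proves the main theorem, and Section V gives examples.

## II. Model and statement of the problem

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\langle\xi,\xi'\rangle=\operatorname{tr}\xi^*\xi'$. Throughout, $c_N=M/N\to c\in(0,\infty)$, and w.p.1 means with probability one.

### A. Signal model

The snapshots are
$$y_n=\sigma\big(F_N(n/N)s_n+v_n\big),\qquad n=1,\dots,N,\tag{3}$$
where $s_n\sim\mathcal{CN}(0,I_{K_0})$ and $v_n\sim\mathcal{CN}(0,I_M)$ are all independent and $K_0$ is fixed. The $M\times K_0$ matrix $F_N(t)$ is deterministic. Typically $\sigma F_N(t)=A(t)\Gamma(t)^{1/2}$, with $A(t)$ the steering matrix and $\Gamma(t)$ the source covariance. We make three assumptions.

**(A1)** There is a fixed partition of $[0,1]$ into finitely many intervals of positive length, on each of which $\|F_N(t)-F_N(u)\|\le C_0|t-u|^\alpha$. The constants $C_0,\alpha>0$ do not depend on $N$.

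**(A2)** For all $t,u$, the Gram matrix $F_N(t)^*F_N(u)$ converges.

The limit in (A2) is a positive kernel. It therefore equals $F(t)^*F(u)$, where $F(t)$ maps $\mathbb C^{K_0}$ into a Hilbert space $\mathcal H$, which we take to be the closed span of the ranges. The function $F$ inherits (A1), so $\mathcal H$ is separable. Its dimension may be infinite, as happens when a source moves in front of a linear array.

We count the sources at a time $t_0$ interior to one of the intervals in (A1).

**(A3)** For large $N$, $\operatorname{rank}F_N(t_0)=\operatorname{rank}F(t_0)=:K$.

Thus no source vanishes in the limit. A sequence $(F_N)$ satisfying (A1)–(A3) is called a *scenario*. Its *profile* is $B(t)=F(t)F(t)^*$, defined up to unitary equivalence.

### B. Visible blocks

For bounded functions $D,B$ whose values are positive operators, define on Hilbert–Schmidt operators
$$T_{D,B}(\xi)=\int_0^1D(t)\,\xi\,B(t)\,dt,\qquad \rho(B)=\|T_{B,B}\|.$$
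The operator $T_{D,B}$ is positive semidefinite.

Call a closed subspace of $\mathcal H$ invariant if every $B(t)$ preserves it. Since the $B(t)$ are compact and self-adjoint, $\mathcal H$ is an orthogonal sum of minimal nonzero invariant subspaces $\mathcal H_i$ [17, Thm. 1.4.4]. The restrictions $B_i$ are the *blocks*, and $B$ is *irreducible* if there is only one.

Put $\rho_i=\rho(B_i)$, and call block $i$ *visible* if $\rho_i>c$. Let $\Pi_+$ be the projector onto the sum of the visible $\mathcal H_i$, and set
$$\Pi_-=I-\Pi_+,\qquad B_\pm=\Pi_\pm B,\qquad K_+=\operatorname{rank}B_+(t_0)\le K.$$
By Schur's lemma, two minimal invariant subspaces are orthogonal or carry equivalent blocks. Hence $\Pi_+$ does not depend on the decomposition.

Part (ii) of the next lemma is a form of the Perron–Frobenius theorem for positive maps [18].

**Lemma 1.** *(i) We have $\sum_i\rho_i<\infty$ and $\rho(B)=\sup_i\rho_i$.*

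*(ii) There is an injective $P_i\ge0$ on $\mathcal H_i$ with $\|P_i\|_2=1$ and $T_{B_i,B_i}(P_i)=\rho_iP_i$.*

*(iii) For every unit vector $u$, $\rho(B)\ge\int(u^*Bu)^2dt$. In particular $\rho(B)\ge\|\int B\,dt\|^2$.*

*Proof:* We have $\rho_i\le\operatorname{tr}T_{B_i,B_i}=\int(\operatorname{tr}B_i)^2dt$, and these numbers sum to at most $\int(\operatorname{tr}B)^2dt$.

By polar decomposition, any $\xi$ can be written as $ab$ with $\|aa^*\|_2=\|b^*b\|_2=\|\xi\|_2$. The Cauchy–Schwarz inequality gives
$$\langle\xi,T_{D,B}\xi\rangle=\int\operatorname{tr}\big[(a^*Da)(bBb^*)\big]dt\le\langle aa^*,T_{D,D}(aa^*)\rangle^{1/2}\langle b^*b,T_{B,B}(b^*b)\rangle^{1/2}.$$
Hence $\|T_{D,B}\|^2\le\rho(D)\rho(B)$. Since $T_{B,B}$ is the direct sum of the $T_{B_i,B_j}$, this proves (i).

The compact operator $T=T_{B_i,B_i}$ commutes with taking adjoints. It thus has a self-adjoint top eigenvector $\xi=\xi_+-\xi_-$ of unit norm. Because
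$$\langle|\xi|,T|\xi|\rangle-\langle\xi,T\xi\rangle=4\langle\xi_+,T\xi_-\rangle\ge0,$$
$P_i=|\xi|$ is also a top eigenvector. If $P_ix=0$, then $\int\|P_i^{1/2}B_i(t)x\|^2dt=0$, and (A1) gives $P_iB_i(t)x=0$ for all $t$. The kernel of $P_i$ is therefore invariant, hence trivial. This proves (ii).

For (iii), test $T_{B,B}$ on $uu^*$ and apply Jensen's inequality. ∎

### C. The estimator

We learn a small beamspace from most of the data, then apply an LP method in that beamspace to the remaining snapshots. Put
$$\ell=\lfloor\log N\rfloor,\qquad\mathcal W=\{n:|n-Nt_0|\le N^{3/4}\},\qquad\hat\sigma^2=\frac1{MN}\sum_{n\notin\mathcal W}\|y_n\|^2.$$

The *dictionary* consists of all step functions $D$ on $[0,1]$ with dyadic breakpoints whose values are positive semidefinite $d\times d$ matrices with entries in $\mathbb Q+i\mathbb Q$, for any $d\ge1$. List it once and for all, with repetitions if needed, so that the $j$-th element has size $d\le j$.

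For such a $D$, let $D_n=D(n/N)\mathbb 1_{n\notin\mathcal W}$ and $\bar D=N^{-1}\sum_nD_n$. Define a Hermitian operator on $d\times M$ beamforming matrices by
$$H_D(X)=(c_NI+\bar D)X-\frac1{N\hat\sigma^2}\sum_{n}D_n(I+D_n)^{-1}Xy_ny_n^*.\tag{4}$$

For each of the first $\ell$ dictionary elements, take orthonormal eigenvectors $X$ for the $\ell$ smallest eigenvalues of $H_D$. Let the $M\times m$ matrix $Q$ be an orthonormal basis of the span of the columns of all these $X^*$. Then $\ell\le m\le\ell^3$, and $Q$ is computed without the snapshots in $\mathcal W$.

Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of
$$\hat R=\frac1{|\mathcal W|}\sum_{n\in\mathcal W}Q^*y_ny_n^*Q,$$
and let $\bar\mu_k$ be the mean of $\mu_{k+1},\dots,\mu_m$. With the log-likelihood of [1], we define
$$\hat K=\operatorname*{argmax}_{0\le k<m}\Big\{\hat L(k)-\frac k{\log N}\Big\},\qquad\hat L(k)=\sum_{i>k}\log\frac{\mu_i}{\bar\mu_k}.\tag{5}$$

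This estimator uses only the data and $t_0$. Its main cost is $\ell$ eigendecompositions of size at most $\ell M$. It is scale invariant, so we set $\sigma=1$ from now on.

## III. Random matrix theory results

### A. Noise alone

Let $G=\sum_ig_iE_i$, where the $g_i$ are independent real standard Gaussians and the $E_i$ are Hermitian matrices of size $n\ge2$. Put
$$\Phi(Z)=\sum_iE_iZE_i=\mathbb E[GZG],\qquad s^2=\|\Phi(I)\|,\qquad\omega^2=\sup_{\|Z\|_2\le1}\sum_i|\operatorname{tr}E_iZ|^2.$$

Let $l_i$ be the creation operators on the full Fock space with vacuum $\Omega$. They satisfy $l_i^*l_j=\delta_{ij}$ and $l_i^*\Omega=0$. The operators $l_i+l_i^*$ form a free semicircular family for $\tau=\langle\Omega,\cdot\,\Omega\rangle$.

**Theorem 1** (Bandeira, Boedihardjo & van Handel [19, Thms. 2.1 and 2.8]). *Let $E_0$ be Hermitian, $\mathbf H=E_0-G$ and $\mathbf H_{\rm free}=E_0\otimes1-\sum_iE_i\otimes(l_i+l_i^*)$. For $x\ge0$, with probability at least $1-e^{-x^2}$, every eigenvalue of $\mathbf H$ is within*
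$$C\big((s\omega)^{1/2}(\log n)^{3/4}+\omega x\big)$$
*of the spectrum of $\mathbf H_{\rm free}$, where $C$ is universal. Moreover, for $\eta>0$,*
$$\big\|\mathbb E(\mathbf H-i\eta)^{-1}-(\mathrm{id}\otimes\tau)(\mathbf H_{\rm free}-i\eta)^{-1}\big\|\le s^2\omega^2\eta^{-5}.$$

We apply this with $E_0=I+\Phi(I)$, which gives an analogue of the Bethe Hessian [20]. The factorization below is of the kind underlying Lehner's formula [21].

**Lemma 2.** *Let $G$ depend on $N$, with $n=O(N)$, $\omega=O(N^{-1/2})$ and*
$$\sum_{k\ge0}\|\Phi^k(I)\|^{1/2}\le b$$
*for a constant $b$. Let $\mathbf H=I+\Phi(I)-G$, and let $\Sigma$ be deterministic with bounded norm. Then, w.p.1,*
$$\liminf_N\lambda_{\min}(\mathbf H)\ge b^{-2},\qquad N^{-1}\operatorname{tr}\Sigma(\mathbf H^{-1}-I)\to0.$$

*Proof:* Put $\Lambda=\sum_iE_i\otimes l_i$. Then $(\Lambda^k)^*\Lambda^k=\Phi^k(I)\otimes1$, so that
$$\mathbf H_{\rm free}=(1-\Lambda)^*(1-\Lambda),\qquad\|(1-\Lambda)^{-1}\|\le b.$$
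Thus $\mathbf H_{\rm free}\ge b^{-2}$. Since $s\le b$, the first claim follows from Theorem 1 with $x=\log N$ and the Borel–Cantelli lemma.

Next, $\mathbf H_{\rm free}^{-1}=(1-\Lambda)^{-1}(1-\Lambda^*)^{-1}$, and $(1-\Lambda^*)^{-1}$ fixes every vector $u\otimes\Omega$. Hence $(\mathrm{id}\otimes\tau)\mathbf H_{\rm free}^{-1}=I$.

For fixed $\eta>0$, the function $N^{-1}\operatorname{tr}\Sigma(\mathbf H-i\eta)^{-1}$ of $(g_i)$ has Lipschitz constant at most $N^{-1}\|\Sigma\|_2\eta^{-2}\omega=O(1/N)$. By Gaussian concentration and Theorem 1, it differs from its free counterpart by $o(1)$ w.p.1. Replacing $i\eta$ by $0$ changes each resolvent by at most $\eta b^4+o(1)$ in norm. Letting $\eta\to0$ along a sequence proves the second claim. ∎

### B. Perturbation by a signal of finite rank

**Proposition 1.** *Let $D$ be a $d\times d$ dictionary element with $\sup_t\operatorname{tr}D(t)\le\beta$ and $\rho(D)\le qc$, where $q<1$. Let $B$ be a step function with positive semidefinite $r\times r$ values, and let $U=U_N$ be a deterministic $M\times r$ isometry. Let $H$ be the operator (4), with $\hat\sigma$ replaced by $1$, built from independent snapshots $y_n\sim\mathcal{CN}(0,I+UB(n/N)U^*)$.*

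*There is $\kappa>0$, depending only on $(c,q,\beta)$, such that w.p.1, for large $N$:*

*(i) $\langle X,HX\rangle\ge\kappa\|X\|_2^2$ whenever $XU=0$;*

*(ii) for each fixed $d\times r$ matrix $\xi$, there is $X$ with $XU=\xi$, $\|X\|_2\le(1+\|H\|/\kappa)\|\xi\|_2$ and*
$$\big\|HX-(c\xi-T_{D,B}\xi)U^*\big\|_2\to0.$$

It is essential for what follows that $\kappa$ does not depend on $d$ or $r$.

*Proof:* Put $M'=M-r$ and complete $U$ to a unitary matrix $[U,U_\perp]$. Write
$$y_n=Uz_n+U_\perp v'_n,\qquad X=\xi U^*+c_N^{-1/2}X'U_\perp^*.$$
The $z_n\sim\mathcal{CN}(0,I+B(n/N))$ are independent of the standard Gaussian vectors $v_n'$.

Apply the identity
$$-x^*D_n(I+D_n)^{-1}x=\min_{w_n\in\mathbb C^d}\big\{w_n^*(I+D_n)w_n-2\operatorname{Re}w_n^*D_n^{1/2}x\big\}$$
with $x=Xy_n/\sqrt N$. Stack the $M'$ columns of $X'$, followed by $w_1,\dots,w_N$, into a vector $\zeta$. This gives
$$\langle X,HX\rangle=\operatorname{tr}\xi^*(c_NI+\bar D)\xi+\min_{w}\big\{\zeta^*\mathbf H_1\zeta-2\operatorname{Re}\zeta^*h\big\},\tag{6}$$
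where
$$\mathbf H_1=I+\operatorname{diag}(\bar D/c_N,\dots,\bar D/c_N;D_1,\dots,D_N)-G,\qquad h=\big(0;\,(N^{-1/2}D_n^{1/2}\xi z_n)_n\big).$$
The only nonzero $d\times d$ blocks of $G$ join a time index $n$ to a sensor index $j$. They are $G_{nj}=G_{jn}^*=M^{-1/2}v'_{jn}D_n^{1/2}$.

We check the hypotheses of Lemma 2. The coefficients $E_i$ of $G$ are mutually orthogonal, so $\omega^2\le\beta/M$. The map $\Phi$ sends $\operatorname{diag}(S,\dots,S;Z_1,\dots,Z_N)$ to a matrix of the same form, whose sensor block and time blocks are
$$\frac1M\sum_nD_n^{1/2}Z_nD_n^{1/2}\qquad\text{and}\qquad\frac{M'}MD_n^{1/2}SD_n^{1/2}.$$
In particular $\|\mathbf H_1-(I+\Phi(I)-G)\|\le r\beta/M$.

The sensor blocks $S_k$ of $\Phi^k(I)$ satisfy
$$S_0=I,\qquad S_1=\frac{\bar D}{c_N},\qquad S_{k+2}=\frac{M'}{Mc_N}T_N(S_k),$$
where $T_N(S)=N^{-1}\sum_nD_nSD_n$. Since $T_N\to T_{D,D}$, we have $\|T_N\|/c_N\le(1+q)/2$ for large $N$. Also $\|S_1\|_2\le\beta/c_N$ and $\|S_2\|_2\le\beta^2/c_N$, and the time blocks of $\Phi^{k+1}(I)$ have norm at most $\beta\|S_k\|$. Hence $\|\Phi^k(I)\|$ decays geometrically, and Lemma 2 applies with $b=b(c,q,\beta)$. Its conclusions carry over to $\mathbf H_1$.

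For large $N$ we thus have $\mathbf H_1\ge1/(2b^2)$. Taking $\xi=0$ in (6) proves (i) with $\kappa=c/(4b^2)$.

Now minimize (6) over $X'$ as well. The result is
$$\langle\xi,\mathcal S\xi\rangle=\operatorname{tr}\xi^*(c_NI+\bar D)\xi-h^*\mathbf H_1^{-1}h,$$
where $\mathcal S$ is the Schur complement of $H$ obtained by eliminating the subspace $\{XU=0\}$. The Gaussian vector $h$ is independent of $G$, with covariance $\Sigma/N$ for a bounded $\Sigma$. Concentration of Gaussian quadratic forms and Lemma 2 give, w.p.1,
$$h^*\mathbf H_1^{-1}h=\frac1N\operatorname{tr}\Sigma+o(1)=\frac1N\sum_n\operatorname{tr}\xi^*D_n\xi\big(I+B(n/N)\big)+o(1).$$
The terms in $\bar D$ cancel. By polarization in fixed dimension, $\mathcal S\to cI-T_{D,B}$.

The minimizer $X=\xi U^*+X_\perp$ satisfies $HX=(\mathcal S\xi)U^*$. Finally, $\langle X_\perp,HX\rangle=0$ and (i) give $\kappa\|X_\perp\|_2\le\|H\|\|\xi\|_2$. ∎

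For $d=r=1$ and $B\equiv\lambda>\sqrt c$, the limit $c-T_{D,B}$ vanishes at $D\equiv c/\lambda$. A null vector of (4) then corresponds to the sample eigenvalue $(\lambda+1)(\lambda+c)/\lambda$, which is the classical outlier used in [2].

## IV. Asymptotic behaviour of the estimator, and its optimality

**Theorem 2.** *Consider model (3) under (A1)–(A3), with $M/N\to c\in(0,\infty)$.*

*(a) In every scenario, the estimator (5) satisfies, w.p.1 for all large $N$,*
$$K_+\le\hat K\le K.$$
*In particular, it is strongly consistent whenever $K_+=K$.*

*(b) Fix a profile $B$, and let $\tilde K$ be any estimator, possibly depending on $B$ and $\sigma$. Suppose that $\mathbb P(\tilde K=K_+)\to1$ in every scenario with profile $B_+$, where $K_+$ is the true number of sources. Then there is a scenario with profile $B$ in which $\mathbb P(\tilde K=K_+)\to1$ as well.*

So $\hat K$ is consistent for all profiles with $K_+=K$, and no estimator is consistent for these profiles together with even one more. We say that the sources are *countable* when $K_+=K$. The critical case $\rho_i=c$ is covered by (b).

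### A. Proof of consistency

For later use, we prove (a) with an additional term $e_n$ in (3). We assume that the family $(s_n,e_n)_n$ is independent of the noise and that $\sum_n\|e_n\|^2=O(\log N)$ w.p.1.

The main step shows that the beamspace retains part of every direction of a visible block. Extend $P_i$ by zero outside $\mathcal H_i$.

**Proposition 2.** *If $\rho_i>c$, there is a constant $C$ such that, w.p.1 and uniformly over unit vectors $g\in\mathbb C^{K_0}$,*
$$\|P_iF(t_0)g\|\le C\|Q^*F_N(t_0)g\|+o(1).$$

*Proof:* Let $\Pi_i$ be the projector onto $\mathcal H_i$ and put $D^\circ=(c/\rho_i)B\Pi_i$. Then
$$\rho(D^\circ)=c^2/\rho_i<c,\qquad T_{D^\circ,B}(P_i)=cP_i.\tag{7}$$
Fix $q\in(c/\rho_i,1)$ and $\beta=1+\sup_t\operatorname{tr}B(t)$, and let $\kappa$ be as in Proposition 1. Let $\varepsilon>0$ be small. Constants $C$ below depend on neither $\varepsilon$ nor $N$.

*Step 1: reduction to finite rank.* By (A1), there are a finite set $\mathcal T\ni t_0$ and a step function $\pi:[0,1]\to\mathcal T$ such that $\|F_N(t)-F_N(\pi(t))\|\le\varepsilon$ for all $t$ and $N$. The same bound holds for $F$.

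Let $\Pi'$ be the projector onto the span $\mathcal H'\simeq\mathbb C^r$ of the ranges of $F(t)$, $t\in\mathcal T$. After enlarging $\mathcal T$, the operator $\xi=\Pi'P_i\Pi'$ satisfies $\|\xi-P_i\|_2\le\varepsilon$.

There are isometries $U_N:\mathcal H'\to\mathbb C^M$ such that
$$\|F_N(t)-U_NF(t)\|\to0,\qquad t\in\mathcal T.\tag{8}$$
Indeed, take the polar decompositions $[F_N(t)]_{t\in\mathcal T}=W_NR_N$ and $[F(t)]_{t\in\mathcal T}=WR$, with $W_N$ an isometry. Then $R_N\to R$ by (A2), and $U_N=W_NW^*$ works.

Put $B'=B\circ\pi$. Since $\|(I-\Pi')F(t)\|\le\varepsilon$, both $\|B-B'\|$ and $\|D^\circ-\Pi'D^\circ\Pi'\|$ are at most $C\varepsilon$ for all $t$. Choose a dictionary element $D$ of size $r$ with $\sup_t\operatorname{tr}D\le\beta$ and $\int\|D-\Pi'D^\circ\Pi'\|dt\le\varepsilon$. Since $T_{D,B}$ is bilinear in $(D,B)$, (7) gives, for small $\varepsilon$,
$$\rho(D)\le qc,\qquad\|c\xi-T_{D,B'}\xi\|_2\le C\varepsilon.\tag{9}$$

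*Step 2: comparison.* Put $y'_n=U_NF(\pi(n/N))s_n+v_n$, and let $H'$ be the operator of Proposition 1 for these snapshots. Let $Y,Y'$ be the two data matrices. W.p.1, for large $N$,
$$\|Y-Y'\|_2\le C\varepsilon\sqrt N,\qquad\|Y\|+\|Y'\|\le C\sqrt N,$$
and $\hat\sigma\to1$.

The sum in (4) is $\mathcal A_Y^*\mathcal A_Y(X)$, where
$$\mathcal A_Y(X)=\big([D_n(I+D_n)^{-1}]^{1/2}Xy_n\big)_n.$$
This map is linear in $Y$ and has norm at most $\|Y\|$. Therefore $\|H'\|\le C$ and $\|H_D-H'\|\le C\varepsilon$ for large $N$.

*Step 3: an approximate null vector.* Proposition 1(ii) and (9) provide $X$ with
$$XU_N=\xi,\qquad\|X\|_2\le C,\qquad\|H_DX\|_2\le C\varepsilon.$$
For small $\varepsilon$, Proposition 1(i) shows that the form of $H_D$ is at least $\kappa/2$ on a subspace of codimension $r^2$. So $H_D$ has at most $r^2$ eigenvalues below $\kappa/2$. The distance from $X$ to the span of their eigenvectors is at most $2\|H_DX\|_2/\kappa$.

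For large $N$, $\ell$ exceeds both $r^2$ and the index of $D$ in the dictionary. All these eigenvectors then enter the construction of $Q$, and so
$$\|X(I-QQ^*)\|_2\le C\varepsilon.$$
By (8), $XF_N(t_0)=\xi F(t_0)+o(1)$. Hence, for large $N$ and all unit $g$,
$$\|P_iF(t_0)g\|\le\|XF_N(t_0)g\|+C\varepsilon\le C\|Q^*F_N(t_0)g\|+C\varepsilon.$$
It remains to let $\varepsilon\to0$ along a sequence. ∎

*Proof of Theorem 2(a):* Put $Z=Q^*F_N(t_0)$, which has rank at most $K$ for large $N$. By Lemma 1, there are finitely many visible blocks, and
$$\sum_{i:\rho_i>c}\|P_iF(t_0)g\|=0\quad\text{only if}\quad\Pi_+F(t_0)g=0.$$
This sum is thus a norm on a subspace of dimension $K_+$. By Proposition 2, the first $K_+$ singular values of $Z$ stay bounded away from zero w.p.1.

By (A1), the average over $\mathcal W$ of $\|y_n-F_N(t_0)s_n-v_n\|^2$ is $O(N^{-\alpha/2}+N^{-3/4}\log N)$ w.p.1. Conditionally on $Q$ and the signals, the vectors $Q^*v_n$, $n\in\mathcal W$, are independent standard Gaussians of dimension $m\le\ell^3$. Standard Gaussian bounds therefore put the sample covariance of $(s_n,Q^*v_n)_{n\in\mathcal W}$ within $O(N^{-1/4})$ of the identity w.p.1. Consequently, for some $\nu>0$,
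$$\|\hat R-I-ZZ^*\|=O(N^{-\nu})\quad\text{w.p.1}.$$
Thus $\mu_i=1+O(N^{-\nu})$ for $i>K$, while $\liminf\mu_i>1$ for $i\le K_+$.

With $\varphi(x)=x-1-\log x\ge0$, we have
$$-\hat L(k)=\sum_{i>k}\varphi(\mu_i/\bar\mu_k).$$
Hence $-\hat L(K)=O(\ell^3N^{-2\nu})=o(1/\log N)$. Since $\hat L\le0$, the value $K$ beats every $k>K$ in (5).

If $k<K_+$, the ratio $\mu_{k+1}/\mu_m$ stays bounded away from $1$. At least one of $\mu_{k+1}/\bar\mu_k$ and $\mu_m/\bar\mu_k$ then lies outside a fixed neighbourhood of $1$. So $-\hat L(k)$ is bounded below by a positive constant, and $K$ beats $k$ as well. ∎

### B. Proof of optimality

We use a conditioned second moment argument, as in [22]. It rests on the following bound.

**Lemma 3.** *Let $O$ be the upper left $r\times r$ corner of a Haar unitary matrix of size $M'$. For every $r\times r$ matrix $W$,*
$$\mathbb E\,e^{2\operatorname{Re}\operatorname{tr}OW}\le\exp\frac{\|W\|_2^2}{M'-r+1}.$$

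*Proof:* Let $s_\lambda$ be the Schur functions and $d_\lambda$ the number of standard tableaux of shape $\lambda$. We use two classical identities [23, Ch. I]:
$$(\operatorname{tr}Z)^k=\sum_{\lambda\vdash k}d_\lambda s_\lambda(Z),\qquad s_\lambda(I_{M'})=\frac{d_\lambda}{k!}\prod_{(i,j)\in\lambda}(M'+j-i).$$
Pad $W$ with zeros to size $M'$ and expand $|e^{\operatorname{tr}OW}|^2$. Schur orthogonality gives
$$\mathbb E\,e^{2\operatorname{Re}\operatorname{tr}OW}=\sum_{k\ge0}\sum_{\lambda\vdash k}\frac{d_\lambda^2\,s_\lambda(W^*W)}{k!^2\,s_\lambda(I_{M'})}=\sum_{k\ge0}\frac1{k!}\sum_{\lambda\vdash k}\frac{d_\lambda\,s_\lambda(W^*W)}{\prod_{(i,j)\in\lambda}(M'+j-i)}.$$
All terms are nonnegative, and only shapes with at most $r$ rows contribute. Each factor in the product is then at least $M'-r+1$. The first identity concludes the proof. ∎

*Proof of Theorem 2(b):* Choose projectors $\Pi_N^\pm$ of rank at most $\sqrt N$ that increase to $\Pi_\pm$. For $\delta\in(0,1]$ and an isometry $U=[U_+,U_-]$ from the range of $\Pi_N^++\Pi_N^-$ into $\mathbb C^M$, put
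$$F_N^{\delta,U}(t)=U\big(\Pi_N^++(1-\delta)\Pi_N^-\big)F(t).\tag{10}$$
For any sequence of isometries, $\delta=1$ gives a scenario with profile $B_+$. Any sequence $\delta_N\to0$ gives a scenario with profile $B$.

Let $\mathbb P_\delta$ be the law of the data when $U$ is uniformly distributed. We claim that, for each fixed $\delta\in(0,1)$ and any events $\mathcal E_N$,
$$\mathbb P_1(\mathcal E_N)\to0\quad\Longrightarrow\quad\mathbb P_\delta(\mathcal E_N)\to0.\tag{11}$$

The theorem follows from (11) with $\mathcal E_N=\{\tilde K\ne K_+\}$. Indeed, the hypothesis on $\tilde K$ holds along every sequence of isometries, hence uniformly in $U$. So $\mathbb P_1(\mathcal E_N)\to0$. By (11) and a diagonal argument, $\mathbb P_{\delta_N}(\mathcal E_N)\to0$ for some $\delta_N\to0$. For each $N$, choose an isometry for which the probability of $\mathcal E_N$ is at most this average.

We now prove (11). Since $\Pi_+B\Pi_-=0$, the two signal components in (10) are independent. Condition on $U_+$ and $U_+^*Y$, whose joint law does not depend on $\delta$. In a basis of the orthogonal complement of $U_+$, the remaining data are
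$$V\quad\text{under }\mathbb P_1,\qquad\tilde U\Xi+V\quad\text{under }\mathbb P_\delta.$$
Here $V$ is a standard Gaussian $M'\times N$ matrix with $M'/N\to c$, and $\tilde U$ is a uniform $M'\times r$ isometry with $r\le\sqrt N$. The columns $x_n$ of $\Xi$ are independent, with covariances
$$B_n=\Pi_N^-B^\circ(n/N)\Pi_N^-,\qquad B^\circ=(1-\delta)^2B_-.$$
By Lemma 1(i), $\rho(B^\circ)\le(1-\delta)^4c<c$.

Let $\Xi'$ be an independent copy of $\Xi$. Given $\Xi$, the matrix $\Xi'\Xi^*$ is circular Gaussian with covariance operator
$$\Theta(\xi)=\sum_nB_n\,\xi\,x_nx_n^*.\tag{12}$$
The mean of $\Theta/N$ is a compression of a Riemann sum for $T_{B^\circ,B^\circ}$, so its norm is at most $\rho(B^\circ)+o(1)$. By independence,
$$\mathbb E\|\Theta-\mathbb E\Theta\|_2^2\le\sum_n\|B_n\|_2^2\,\mathbb E\|x_n\|^4=O(N).$$
Also $\operatorname{tr}\Theta=\sum_n\operatorname{tr}(B_n)\|x_n\|^2$ has mean and variance $O(N)$. Put $M''=M'-r+1$. There are therefore constants $q<1$ and $C$ such that the event
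$$\mathcal G=\{\Xi:\ \|\Theta\|\le qM'',\ \operatorname{tr}\Theta\le CM''\}$$
has probability tending to one.

Consider the truncated likelihood ratio
$$\mathcal L(V)=\mathbb E_{\tilde U,\Xi}\Big[\mathbb 1_{\mathcal G}(\Xi)\exp\big(2\operatorname{Re}\langle V,\tilde U\Xi\rangle-\|\Xi\|_2^2\big)\Big].$$
Let $O$ be as in Lemma 3, independent of $(\Xi,\Xi')$. Integrating successively over $V$, $O$ and $\Xi'$, we get
$$\begin{aligned}\mathbb E\mathcal L^2&=\mathbb E\big[\mathbb 1_{\mathcal G}(\Xi)\mathbb 1_{\mathcal G}(\Xi')\,e^{2\operatorname{Re}\operatorname{tr}O\Xi'\Xi^*}\big]\\&\le\mathbb E\big[\mathbb 1_{\mathcal G}(\Xi)\,e^{\|\Xi'\Xi^*\|_2^2/M''}\big]\\&=\mathbb E\big[\mathbb 1_{\mathcal G}(\Xi)\det(I-\Theta/M'')^{-1}\big]\le e^{C/(1-q)}.\end{aligned}$$
The Cauchy–Schwarz inequality now yields
$$\mathbb P_\delta(\mathcal E_N)\le\mathbb P(\mathcal G^c)+\big(e^{C/(1-q)}\,\mathbb P_1(\mathcal E_N)\big)^{1/2},$$
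which proves (11). ∎

### C. Consequences

**Corollary 1** (All or nothing). *Let $K\ge1$ and let $B$ be irreducible. Then $K_+=K$ if $\rho(B)>c$, and $K_+=0$ otherwise. In particular, the sources are countable whenever*
$$\lambda_{\max}\Big(\int_0^1B(t)\,dt\Big)>\sqrt c.$$
*A continuous profile of constant rank $K$ is irreducible if there are $t_1,t_2$ with the following property: the nonzero eigenvalues of $B(t_1)$ are simple, and their eigenvectors satisfy $u_k^*B(t_2)u_j\ne0$ for $k\ne j$.*

*Proof:* The first part follows from the definitions and Lemma 1(iii).

For the criterion, let $\Pi$ be a projector commuting with all $B(t)$. Simplicity gives $\Pi u_k=\pi_ku_k$ with $\pi_k\in\{0,1\}$. Commutation with $B(t_2)$ makes all $\pi_k$ equal. Replacing $\Pi$ by $I-\Pi$ if necessary, we have $\Pi B(t_1)=0$. The ranks of $\Pi B(t)$ and $(I-\Pi)B(t)$ are lower semicontinuous and sum to $K$, so both are constant. Hence $\Pi B\equiv0$ and $\Pi=0$. ∎

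**Corollary 2** (Fixed steering vectors). *Let $B(t)=\sum_{k=1}^Kp_k(t)a_ka_k^*$, where the $a_k$ are linearly independent unit vectors and the powers $p_k\ge0$ are linearly independent functions, positive at $t_0$. Join $k$ and $j$ when $a_k^*a_j\ne0$. Then the blocks correspond to the connected components of this graph. The sources are countable if each component contains one source with $\int p_k^2\,dt>c$.*

*Proof:* The $B(t)$ span the same linear space as the $a_ka_k^*$. A projector commuting with them thus satisfies $\Pi a_k=\pi_ka_k$, and $\pi_k=\pi_j$ whenever $a_k^*a_j\ne0$. The span of a component is invariant, so it is minimal. Apply Lemma 1(iii) to each block with $u=a_k$. ∎

Finally, consider stationary coloured or wideband sources,
$$y_n=\sigma\Big(\sum_{j=0}^JA_{j,N}s_{n-j}+v_n\Big),\tag{13}$$
where $J$ is fixed and all $A_{j,N}^*A_{j',N}$ converge. The transfer function $F_N(t)=\sum_jA_{j,N}e^{-2\pi ijt}$ satisfies (A1) and (A2). Now $t$ is a frequency and $B$ is the limiting spectral density of the signal.

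**Corollary 3** (Coloured and wideband sources). *Assume (A3) at a frequency $t_0\in(0,1)$. Then Theorem 2(a) holds for model (13), with the estimator applied to the discrete Fourier transform of the data. Theorem 2(b) holds with all scenarios restricted to the form (13).*

*Proof:* Replace $s_n$ by $s_{n+N}$ for $n\le0$. This changes at most $J$ snapshots, by a total energy $O(\log N)$ w.p.1, and makes the convolution circular. The unitary Fourier transform therefore turns (13) into (3) with a term $e_n$ as in Section IV-A. This proves (a).

For (b), $\mathcal H$ has finite dimension, so we take $\Pi_N^\pm=\Pi_\pm$. The functions (10) are again transfer functions of the form above. Their two signal components have zero cross-spectrum and are therefore independent.

Only the computation (12) changes. With $R(j)=\mathbb E\,x_{n+j}x_n^*$, it becomes
$$\Theta(\xi)=\sum_{n,n'}R(n-n')\,\xi\,x_{n'}x_n^*.$$
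The law of large numbers and Parseval's identity give
$$N^{-1}\Theta(\xi)\to\sum_{|j|\le J}R(j)\,\xi\,R(-j)=T_{B^\circ,B^\circ}(\xi).$$
Hence $\mathbb P(\mathcal G)\to1$, and the rest of the proof is unchanged. ∎

## V. Examples

We take $c=1/2$ and $\sigma^2=1$. In each example, the sample covariance matrix has one outlier for each eigenvalue of $\int B\,dt$ above $\sqrt c$, by [24] applied conditionally on the signals. These outliers are what the LP methods of [2] count.

*Constant covariance.* The blocks are eigenlines of $B$, with $\rho_i=\lambda_i^2$. Then $K_+$ is the number of eigenvalues above $\sqrt c$, and Theorem 2 returns condition (1).

*A very weak source.* In Corollary 2, take $K=2$, $0<|a_1^*a_2|<1$ and $p_1\equiv1$. If $p_2\equiv\eta\le\sqrt c$, then $K_+=1$ and the second source cannot be counted. If instead $p_2(t)=\eta(1+t)$, then $\hat K\to2$ for every $\eta>0$. Yet the second eigenvalue of $\int B\,dt$ is at most $3\eta/2$, so there is only one outlier when $\eta<0.47$. By Corollary 3, the same conclusions hold for a stationary weak source with spectrum $p_2(t)=\eta|1+\tfrac12e^{-2\pi it}|^2$.

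*A moving source.* When $B(t)=f(t)f(t)^*$, we have $T_{B,B}(\xi)=\int B(t)\langle B(t),\xi\rangle dt$. So $\rho(B)$ is the largest eigenvalue of the kernel $|f(t)^*f(u)|^2$ on $L^2[0,1]$. For $f(t)=\sqrt\lambda\,(\cos\pi t,\sin\pi t)^T$ this equals $\lambda^2/2$, and the source is countable exactly when $\lambda>1$. The sample covariance has no outlier for $\lambda<\sqrt2$ and two for $\lambda>\sqrt2$, although there is one source.

These results concern consistency only. We prove no rate, and the exhaustive dictionary is meant to establish the threshold, not to perform well at moderate $N$. The converse treats the steering vectors as unstructured, so it does not apply to a calibrated array with a known manifold.
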